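# Proving the Equivalence of SemGuS$^\mu$ Verification and $\mu$CLP with One Induction

Claude

*Autonomous unpublished manuscript*

In the synthesis framework SemGuS$^\mu$, a user defines the meaning of programs by ordered recursive rules. The rules may use negation, provided that no relation depends negatively on itself. Murphy, Johnson, Reps, and D'Antoni showed that checking a candidate solution in this framework and checking validity in the fixed-point logic $\mu$CLP reduce to each other. Their argument uses a separate induction for each direction.

In this paper, we obtain both directions from one short induction. Under the standard nested semantics of ordered equations, we show that the rules and their encoding preserve agreement on every dependency-closed set of encoded calls. Soundness of the encoding is immediate. The converse then needs no reasoning about fixed-points, because every $\mu$CLP query is already an encoding, up to renaming. The proof works directly from the definitions and does not even use monotonicity.

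## 1 INTRODUCTION

A program synthesizer must be able to tell whether a candidate program is correct. In Semantics-Guided Synthesis (SemGuS) [6], the programming language is part of the input, so this check must work for any semantics that a user writes down. Murphy et al. [11] extended the framework to SemGuS$^\mu$, whose rules may contain quantifiers and negation as long as no relation depends negatively on itself. Their main result identifies its verification problem with validity in $\mu$CLP [14, 15]. It has two parts:

- Their procedure MUCLP-OF returns a valid query exactly when the candidate is correct [11, Theorem 4.7].
- Every $\mu$CLP query is equivalent to the correctness of some candidate for some SemGuS$^\mu$ problem [11, Theorem 4.8].

The procedure removes negation by giving a relation $R$ a dual $\overline R$, defined as a greatest fixed-point and meant to denote the complement of $R$. The central question is therefore: *why does $\overline R$ denote the complement of $R$ when the two are separate unknowns in one nested system?* While the system is being solved, they need not be complements.

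Our answer is that the equation for $R$ never observes $\overline R$, even indirectly. It thus suffices to compare the two systems on a dependency-closed set, and to let that set shrink during the induction.

*Contributions.* The theorem and the two translations are due to Murphy et al. Our contribution is the proof.

- We describe the output of MUCLP-OF by three static conditions, so that the proof need not follow the procedure's execution (§4.1).
- We prove with one induction that every query meeting these conditions is sound. This handles dualization, ordering, and the omission of unused rules together (Theorem 4.2).
- We derive the converse as an instance of soundness, which removes the second induction (Theorem 4.3).

§2 illustrates the idea and §3 recalls the definitions. §5 compares the proof with earlier work, and §6 concludes. Appendix A contains the complete proofs.

## 2 OVERVIEW

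Three propositional examples show the main points of the argument. We omit program and data arguments.

### 2.1 Mutual Negation: Closed Sets

Consider the rules $A \leftarrow A \lor \neg B$ and $B \leftarrow B \lor \neg A$, with $A$ ordered first [11, §3.3]. Adding duals gives

$$A =_\mu A \lor \overline B;\qquad \overline A =_\nu \overline A \land B;\qquad B =_\mu B \lor \overline A;\qquad \overline B =_\nu \overline B \land A.$$

To solve the first equation, one solves the other three for each trial value of $A$. They make $\overline A$ true even when the trial value of $A$ is true. Hence "duals are complements" is not an invariant.

However, the equations for $A$ and $\overline B$ mention only $A$ and $\overline B$. When solving for $A$, we need correct values only on this closed set, and a wrong value of $\overline A$ does no harm. When solving for $\overline A$, we use the closed set $\{\overline A, B\}$ instead.

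### 2.2 Self-Negation: The Parity Condition

The forbidden rule $R \leftarrow \neg R$ would become $R =_\mu \overline R;\ \overline R =_\nu R$. Both unknowns come out false, so they are not complements even at the end. Here every closed set that contains $R$ also contains $\overline R$. The ban on negative self-dependence excludes exactly this situation, and our proof uses it for nothing else.

### 2.3 Reading the Encoding Backwards

Consider the $\mu$CLP equations $X =_\mu X \lor Y;\ Y =_\nu Y \land X$. Rename the $\mu$-variable $X$ to $A$ and the $\nu$-variable $Y$ to $\overline B$. The result is a closed part of the system in §2.1, so it encodes the rules given there. The same renaming works for every $\mu$CLP query.

## 3 $\mu$CLP AND SEMGUS$^\mu$

This section recalls ordered equations (§3.1) and SemGuS$^\mu$ problems (§3.2). We fix a many-sorted structure for the background theory. Formulas are built with $\neg,\land,\lor,\forall,\exists$. An occurrence is *negative* if it lies under an odd number of negations, and *positive* otherwise.

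### 3.1 Ordered Fixed-Point Equations

An *atom* $X(\bar v)$ is a predicate variable applied to values. An *interpretation* $\sigma$ is a set of atoms, namely the true ones. We write $\sigma(X)$ for its set of $X$-atoms, and $\sigma[X\mapsto U]$ for the result of replacing that set by $U$. For any function $f$ on sets of $X$-atoms, put

$$\mu f=\bigcap\{U : f(U)\subseteq U\},\qquad \nu f=\bigcup\{U : U\subseteq f(U)\}. \tag{1}$$

The sets in these two families are the *pre-fixed* and *post-fixed* points of $f$, respectively.

For an equation $X(\bar x)=_\alpha\theta$ with $\alpha\in\{\mu,\nu\}$, let $\theta(\sigma)=\{X(\bar v):\sigma\models\theta[\bar x\mapsto\bar v]\}$. A list of equations with distinct heads transforms interpretations. The empty list acts as the identity, and

$$[\![X(\bar x)=_\alpha\theta;\,E]\!]\,\sigma=[\![E]\!]\big(\sigma[X\mapsto\alpha f]\big),\quad\text{where } f(U)=\theta\big([\![E]\!](\sigma[X\mapsto U])\big). \tag{2}$$

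This is the standard nested semantics [14, §3.2], in the form used in [12, §3.2]. It is defined whether or not $f$ is monotone.

*Definition 3.1 ($\mu$CLP query).* A *query* $\langle E,\psi\rangle$ consists of such a list $E$ and a sentence $\psi$. Every predicate variable that occurs has an equation, and occurs only positively in right-hand sides. The query is *valid* if $[\![E]\!]\sigma\models\psi$.

The choice of $\sigma$ is immaterial, because (2) assigns every head before it evaluates any formula.

### 3.2 SemGuS$^\mu$ Problems

Programs are generated by a regular tree grammar. They are represented as values of algebraic data types, so each program has a root production.

*Definition 3.2 (SemGuS$^\mu$ problem).* A *problem* $\mathcal P$ consists of a grammar and the following data:

- Ordered relations $R_1<\dots<R_n$. Each belongs to a nonterminal and takes a program of that nonterminal as its first argument.
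- A rule $R(t,\bar x)\leftarrow\beta_{R,p}$ for each relation $R$ and each production $p$ of its nonterminal. The premise is a first-order formula over the relations, with free variables among $t,\bar x$.
- A first-order specification $\varphi$ over the relations, whose free variables stand for the programs to be synthesized.

The *dependency graph* has an edge $R\to R'$ for each occurrence of $R'$ in a premise for $R$, carrying the sign of that occurrence. No relation may depend negatively on itself. That is, every closed walk must have an even number of negative edges. We call this the *parity condition*.

Murphy et al. also restrict the arguments to which relations are applied. We do not need these restrictions for soundness, and we respect them in the converse.

*Definition 3.3 (Valid solution).* Let $\beta_R=\bigvee_p(\mathit{root}(t)=p\land\beta_{R,p})$, and let $S$ be the list

$$R_1(t,\bar x_1)=_\mu\beta_{R_1};\ \dots;\ R_n(t,\bar x_n)=_\mu\beta_{R_n}.$$

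A *candidate* $P$ assigns programs to the free variables of $\varphi$, giving a sentence $\varphi_P$. It is a *valid solution* if $[\![S]\!]\rho\models\varphi_P$, where the starting interpretation $\rho$ is again immaterial.

This spells out the ordered least solution $SEM^{LFP}$ of [11, §3.3], for whose details Murphy et al. refer to the semantics of $\mu$CLP.

## 4 RELATING VERIFICATION TO $\mu$CLP

This section defines encodings (§4.1) and states the two directions of the equivalence (§4.2). Fix a problem $\mathcal P$ and a candidate $P$.

### 4.1 Encoding Verification Problems as Queries

A *literal* $L$ is a relation $R$ or a fresh predicate variable $\overline R$ with the same argument sorts. We write $\overline L$ for the other literal of the pair, and put

$$\mathit{fix}(R)=\mu,\qquad \mathit{fix}(\overline R)=\nu,\qquad \beta_{\overline R}=\neg\beta_R,\qquad \beta_{\overline R,p}=\neg\beta_{R,p}.$$

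An interpretation is *consistent* if each $\overline R$ denotes the complement of $R$. For a formula $\chi$ over the relations, $\mathit{Norm}(\chi)$ replaces each negative occurrence $R(\bar e)$ by $\neg\overline R(\bar e)$. All literals occur positively in $\mathit{Norm}(\chi)$, and it is equivalent to $\chi$ under consistent interpretations.

A *call* $\langle L,u\rangle$ pairs a literal with a program of its nonterminal. If $p$ is the root production of $u$, the *body* of the call is

$$\mathit{body}(L,u)=\mathit{Norm}(\beta_{L,p})[t\mapsto u].$$

A formula *makes* the call $\langle L,u\rangle$ if it contains some $L(e,\bar e)$ in which the term $e$ has value $u$ under some assignment. A set of calls is *closed* if it contains every call made by the bodies of its members.

*Definition 4.1 (Encoding).* A $\mu$CLP query $\langle E,\psi\rangle$ over the literals is an *encoding* of $(\mathcal P,P)$ if:

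- **(a)** Its equations have the form $L(t,\bar x)=_{\mathit{fix}(L)}\theta_L$ and are sorted by the order of the underlying relations. The equations for $R$ and $\overline R$ may come in either order.
- **(b)** The sentence $\psi$ is equivalent to $\varphi_P$ under consistent interpretations.
- **(c)** Some closed set $W$ contains the calls made by $\psi$. For each $\langle L,u\rangle\in W$, the literal $L$ has an equation, and $\theta_L[t\mapsto u]$ is equivalent to $\mathit{body}(L,u)$ under all interpretations.

*The full encoding.* An encoding can always be written down directly. Take $\psi=\mathit{Norm}(\varphi_P)$, take $\theta_L=\mathit{Norm}(\beta_L)$ for all $2n$ literals, and let $W$ contain every call.

*The output of MUCLP-OF.* The procedure of [11, §4.3] emits only the rules that it needs. Its queue items $\langle R,u,\mu\rangle$ and $\langle R,u,\nu\rangle$ are our calls $\langle R,u\rangle$ and $\langle\overline R,u\rangle$. It starts with the calls made by $\psi=\mathit{Norm}(\varphi_P)$. For each item $\langle L,u\rangle$, it emits the rule with premise $\mathit{Norm}(\beta_{L,p})$, where $p$ is the root production of $u$, and queues the calls made by the body. Finally, it sorts the rules.

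We read the pseudocode with two conventions. Each item is handled once. Also, since $\mu$CLP has one equation per predicate, rules with the same head are joined by a disjunction guarded by their productions.

The returned query is then an encoding, with $W$ the set of handled items. This set is closed because the queue is empty on return. The procedure does return when premises apply relations only to $t$ and its subterms, since only finitely many calls can then arise.

### 4.2 Soundness and Its Converse

Theorem 4.2 says that any encoding can be used for verification. It contains Theorem 4.7 of [11].

**Theorem 4.2 (Encodings are sound).** *Let $P$ be a candidate for a SemGuS$^\mu$ problem $\mathcal P$. An encoding of $(\mathcal P,P)$ is valid exactly when $P$ is a valid solution. In particular, this holds for the full encoding and for the query returned by MUCLP-OF.*

Theorem 4.3 says that encodings exhaust $\mu$CLP. It gives Theorem 4.8 of [11].

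**Theorem 4.3 (Every query is a verification problem).** *From any $\mu$CLP query one can compute a SemGuS$^\mu$ problem $\mathcal P$ and a candidate $P$ such that the query is valid exactly when $P$ is a valid solution of $\mathcal P$.*

## 5 RELATED WORK

*The Original Proof.* The only earlier proof of the equivalence that we know is that of Murphy et al. [11, Appendix C]. For soundness, they use induction on the iterations of MUCLP-OF. That argument is brief because it takes as given that dualizing and normalizing a rule preserve its interpretation. As §2.2 shows, this step depends on the parity condition, and Lemma A.2 proves it. For the converse, they use a second induction, on the equations, with separate cases for $\mu$ and $\nu$. We keep their one-program construction and replace that induction by a syntactic check. We do not revisit their results on SMT, Horn clauses, alternation, or reification.

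*Fixed-Point Equation Systems.* Induction along the list of equations, with an arbitrary starting interpretation, is the standard method for these systems. See Mader [10], Groote and Willemse [4], and Neele and van de Pol [12], who also use dependency graphs and agreement on sets of variables. Lemma A.1 is an elementary form of fixed-point transfer [2]. Baldan et al. [1] prove transfer theorems for whole systems, but these compare monotone systems with matching equations and signs. Here one system contains negation, and the other has zero, one, or two equations per relation.

*Duality.* The De Morgan duality of $\mu$ and $\nu$ is classical and usually credited to Park [13]. It underlies negation elimination in fixed-point logics [9]. The dual of an entire $\mu$CLP system is defined in [14], and its solution is the complement of the original solution [8, Lemma 2.7]. In that setting the two systems never refer to each other, whereas here barred and unbarred literals can be mutually recursive. Parity games [1, 8] offer another way to reason about such systems, but require a theorem relating games to fixed-points.

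*Negation in Logic Programs.* The parity condition is known in logic programming as call-consistency [7]. Keeping two copies of each predicate to separate positive from negative uses is also an old idea there [3, 5]. Those works concern the completion and well-founded semantics, rather than ordered fixed-points.

## 6 CONCLUSION

The equivalence of SemGuS$^\mu$ verification and $\mu$CLP validity follows from one invariant: agreement on a closed set of calls. The parity condition lets the induction ignore a literal's dual while solving for that literal. Because the invariant also allows unused equations to be absent, it covers every $\mu$CLP query and yields the converse.

## A PROOFS OF THEOREMS

For a set $C$ of calls, write $U\approx_C V$ if the sets of atoms $U$ and $V$ contain the same atoms $L(u,\bar v)$ with $\langle L,u\rangle\in C$. Interpretations related by $\approx_C$ give the same truth values to any formula whose calls lie in $C$.

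**Lemma A.1 (Restriction).** *Let $f$ and $h$ be functions on sets of $L$-atoms such that $U\approx_C V$ implies $f(U)\approx_C h(V)$. Then $\mu f\approx_C\mu h$ and $\nu f\approx_C\nu h$.*

*Proof.* Let $D$ be the set of atoms $L(u,\bar v)$ with $\langle L,u\rangle\notin C$. If $f(U)\subseteq U$, then $h(U\cup D)\subseteq U\cup D$. If $U\subseteq f(U)$, then $U\setminus D\subseteq h(U\setminus D)$. The same holds with $f$ and $h$ exchanged. So, up to $\approx_C$, the two functions have the same pre-fixed points and the same post-fixed points. Now apply (1). □

Fix an encoding $\langle E,\psi\rangle$ with its set $W$. Let $S_i$ and $E_i$ be the suffixes of $S$ and $E$ that concern $R_i,\dots,R_n$ and their duals.

For consistent $\rho$, let $\rho\langle L\mapsto V\rangle$ set $L$ to $V$ and $\overline L$ to its complement. Since $S$ mentions no barred literal, we may evaluate $S_i$ using these updates, so that its interpretations stay consistent.

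**Lemma A.2 (Agreement is preserved).** *For $1\le i\le n+1$, every closed $C\subseteq W$, every $\sigma$, and every consistent $\rho$,*

$$\sigma\approx_C\rho\quad\Longrightarrow\quad[\![E_i]\!]\sigma\approx_C[\![S_i]\!]\rho .$$

*Proof.* We use downward induction on $i$. For $i=n+1$ both lists are empty. Otherwise, let $R=R_i$. By (2),

$$[\![E_i]\!]\sigma=[\![E_{i+1}]\!]\sigma',\qquad[\![S_i]\!]\rho=[\![S_{i+1}]\!]\rho',$$

where $\sigma'$ and $\rho'$ differ from $\sigma$ and $\rho$ only at $R$ and $\overline R$. By the induction hypothesis, it suffices to show $\sigma'(L)\approx_C\rho'(L)$ for each $L\in\{R,\overline R\}$ that has a call in $C$. Fix such an $L$. It has an equation in $E$ by (c). With $\alpha=\mathit{fix}(L)$, we have

$$\begin{aligned}
\sigma'(L)&=\alpha f, &\text{where}\quad f(U)&=\theta_L\big([\![E_{i+1}]\!]\,\sigma_U\big),\\
\rho'(L)&=\alpha h_L, &\text{where}\quad h_L(V)&=\beta_L\big([\![S_{i+1}]\!](\rho\langle L\mapsto V\rangle)\big).
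\end{aligned}$$

The first line is (2). Here $\sigma_U$ is $\sigma[L\mapsto U]$ with some value at $\overline L$. That value may depend on $U$, and it will not matter. The second line is (2) when $L=R$. It follows for $L=\overline R$, because complementation maps the pre-fixed points of $h_R$ onto the post-fixed points of $h_{\overline R}$.

Let $C'\subseteq C$ be the least closed set containing the $L$-calls of $C$. Passing from a call to one made by its body follows an edge of the dependency graph, and adds or removes the bar exactly when that edge is negative. By the parity condition, $C'$ therefore contains no $\overline L$-call.

Now suppose $U\approx_C V$. Then $\sigma_U\approx_{C'}\rho\langle L\mapsto V\rangle$, since $C'$ ignores $\overline L$. The induction hypothesis for $C'$ gives

$$[\![E_{i+1}]\!]\,\sigma_U\ \approx_{C'}\ [\![S_{i+1}]\!](\rho\langle L\mapsto V\rangle).$$

For $\langle L,u\rangle\in C$, the formula $\mathit{body}(L,u)$ makes only calls in $C'$, so it has the same truth values on both sides. On the left it is equivalent to $\theta_L[t\mapsto u]$ by (c). On the right it is equivalent to $\beta_L[t\mapsto u]$ by consistency. Hence $f(U)\approx_C h_L(V)$, and Lemma A.1 gives $\sigma'(L)\approx_C\rho'(L)$. □

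**Theorem 4.2 (Encodings are sound).** *Let $P$ be a candidate for a SemGuS$^\mu$ problem $\mathcal P$. An encoding of $(\mathcal P,P)$ is valid exactly when $P$ is a valid solution. In particular, this holds for the full encoding and for the query returned by MUCLP-OF.*

*Proof.* For any consistent $\rho$, Lemma A.2 gives $[\![E]\!]\rho\approx_W[\![S]\!]\rho$. The calls of $\psi$ lie in $W$, so $\psi$ has the same truth value under both interpretations. The second is consistent, so by (b) it satisfies $\psi$ exactly when it satisfies $\varphi_P$. The two named queries are encodings by §4.1. □

**Theorem 4.3 (Every query is a verification problem).** *From any $\mu$CLP query one can compute a SemGuS$^\mu$ problem $\mathcal P$ and a candidate $P$ such that the query is valid exactly when $P$ is a valid solution of $\mathcal P$.*

*Proof.* Let the query have sentence $\psi$ and equations $X_i(\bar x_i)=_{\alpha_i}\theta_i$ for $1\le i\le n$. Adding an unused equation if necessary, assume $n\ge1$. Take the grammar with a single program $c$, which is also the candidate, and relations $R_1<\dots<R_n$. (The output argument required by the format of [11] can be a dummy of a one-element sort.)

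For a formula $\chi$, obtain $\chi^\circ$ by replacing each $X_j(\bar e)$ with $R_j(t,\bar e)$ if $\alpha_j=\mu$, and with $\neg R_j(t,\bar e)$ if $\alpha_j=\nu$. The specification is $\psi^\circ$, where $t$ stands for the program to be synthesized. The rules are

$$R_i(t,\bar x_i)\leftarrow\theta_i^\circ\quad\text{if }\alpha_i=\mu,\qquad\qquad R_i(t,\bar x_i)\leftarrow\neg\theta_i^\circ\quad\text{if }\alpha_i=\nu.$$

Each $X_j$ occurs only positively in $\theta_i$, so an edge $R_i\to R_j$ is negative exactly when $\alpha_i\ne\alpha_j$. The parity condition follows.

Let $L_i$ be $R_i$ if $\alpha_i=\mu$, and $\overline{R_i}$ otherwise. In the given query, rename each $X_i$ to $L_i$, adding a program argument whose only value is $c$. This is a bijection on atoms, so it preserves validity.

The renamed query satisfies (a) and (b) by construction. Up to double negations, its $i$th right-hand side is $\mathit{body}(L_i,c)$. It therefore satisfies (c) with $W=\{\langle L_i,c\rangle:1\le i\le n\}$. So it is an encoding, and Theorem 4.2 applies. □
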